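\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\Lt}{\mathbb L_2}
\newcommand{\e}{\varepsilon}
\newcommand{\A}{\mathcal A_{\alpha,r}(L)}
\newcommand{\Al}{\mathcal A^{\lambda}_{\alpha,r}(L)}
\newcommand{\Mx}{\mathcal M_{\alpha,r}(L)}
\newcommand{\En}{\mathcal E}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\arccosh}{\operatorname{arccosh}}

\begin{document}
\title{Sharp optimality beyond the spectral cut-off:\\ deconvolution of densities whose characteristic function is analytic in a sector}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A probability density $f$ is to be estimated from $n$ observations corrupted by additive noise. The characteristic function of the noise is known, has no zeros and decays as $\exp(-\beta|u|^s)$ up to powers of $u$, with a similar upper bound on two derivatives. Butucea and Tsybakov found the exact asymptotic minimax risk over densities whose characteristic function decays as $\exp(-\alpha|u|^r)$, $0<r<s\le2$. Its logarithm is of order $-(\log n)^{r/s}$. For the normal, Cauchy, Student and logistic laws, which motivate that class, the decay persists in a complex sector $|\arg u|<\pi/(2\lambda)$. For every $\lambda\ge r$ we find the exact asymptotic minimax risk on the corresponding subclass, in $\Lt$ and at the least favorable point. Its logarithm is of order $-(\log n)^\kappa$ with $\kappa=r(s+\lambda)/(s(r+\lambda))>r/s$. It is attained by rational extrapolation to frequencies that the noise has erased. When $\alpha$ and $r$ are known, one estimator is sharp both on the original class and on any prescribed countable family of these subclasses. For the centered normal scale mixtures in the original class we find the logarithm of the minimax risk within a factor of 2. Under normal noise the exponent $r/2$ then becomes $2r/(r+2)$.
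\end{abstract}

\noindent{\bf Short title:} Deconvolution beyond the spectral cut-off

\section{Introduction}

Let the observations be
$$Y_i=X_i+\e_i,\qquad i=1,\dots,n,$$
where all the variables on the right are independent, the $X_i$ have an unknown density $f$ on $\R$, and the $\e_i$ have a known density $f^\e$. We write $\Phi^g(u)=\int g(x)e^{iux}dx$, and $\Phi^\e$, $\Phi^Y$ for the characteristic functions of $\e_i$, $Y_i$. Butucea and Tsybakov (2004), cited below as BT, studied estimation of $f$ in the class
$$\A=\Big\{f\text{ is a density}:\ \int|\Phi^f(u)|^2e^{2\alpha|u|^r}du\le2\pi L\Big\}$$
under the following conditions on the noise, which we also use.

\medskip\noindent{\bf Assumption (N).} {\it For some positive $u_0,\beta,s,c_{\min},c_{\max}$ and real $\gamma,\gamma'$,}
\begin{equation}\label{N}
c_{\min}|u|^{\gamma}e^{-\beta|u|^s}\le|\Phi^\e(u)|\le c_{\max}|u|^{\gamma'}e^{-\beta|u|^s},\qquad|u|\ge u_0 .
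\end{equation}

\noindent{\bf Assumption (ND).} {\it For some positive $u_1,C_1$ and real $\gamma_1$, the function $\Phi^\e$ has two continuous derivatives on $|u|\ge u_1$, both bounded there in modulus by $C_1|u|^{\gamma_1}e^{-\beta|u|^s}$.}

\medskip
Throughout the paper $\alpha>0$, $L>0$ and $0<r<s\le2$. The maximal risks of an estimator $T_n$ over a class $\mathcal F$ are
$$R_n(x,T_n,\mathcal F)=\sup_{f\in\mathcal F}E_f|T_n(x)-f(x)|^2,\qquad
R_n(\Lt,T_n,\mathcal F)=\sup_{f\in\mathcal F}E_f\|T_n-f\|_2^2 .$$
Put $\bar\Phi(u)=n^{-1}\sum_{j=1}^ne^{iuY_j}/\Phi^\e(u)$. Let $f_n^*$ be the kernel estimator with Fourier transform $\bar\Phi(u)I(|u|\le1/h_*)$, where
\begin{equation}\label{hstar}
2\beta h_*^{-s}+2\alpha h_*^{-r}=\log n-(\log\log n)^2 .
\end{equation}
Theorem 1 of BT states that, if $\Phi^\e$ has no zeros and the left inequality in (\ref{N}) holds, then $\sup_xR_n(x,f_n^*,\A)$ and $R_n(\Lt,f_n^*,\A)$ are at most $1+o(1)$ times
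\begin{equation}\label{phi}
\varphi_n^2=\frac{L}{2\pi\alpha r}h_*^{r-1}e^{-2\alpha/h_*^r}\qquad\text{and}\qquad\varphi_n^2(\Lt)=Le^{-2\alpha/h_*^r},
\end{equation}
respectively. Their Theorem 4 gives matching lower bounds for all estimators under (ND) and the right inequality in (\ref{N}). Thus nothing can be gained on $\A$ by estimating $\Phi^f$ beyond the cut-off $1/h_*$.

The interest of $\A$ comes from the familiar densities it contains. We ask how far (\ref{phi}) can be improved for such densities without a parametric model. The least favorable perturbations of BT live on a short band of frequencies just beyond the cut-off. The normal, Cauchy, Student and logistic laws share a property that excludes these perturbations: their characteristic functions continue analytically from $(0,\infty)$ to a sector and keep decaying there.

To express this property, fix $\lambda\ge r$ and put $k(u)=(\lambda u^{\lambda-1})^{1/2}e^{-\alpha u^r}$. Let $H^2$ be the Hardy space of the half-plane $\re w>0$, with $\|G\|^2=\int|G(iy)|^2dy$. Define
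\begin{align*}
\Al=\big\{f\text{ is a density}:\ &\Phi^f(u)=k(u)G(u^\lambda)\text{ for all }u>0,\\
&\text{with some }G\in H^2,\ \|G\|^2\le2\pi L\big\}.
\end{align*}
For such $f$ the function $\Phi^f$ is analytic in the sector $|\arg z|<\theta=\pi/(2\lambda)$, taken on the Riemann surface of the logarithm if necessary. The condition on the norm reads
$$\int_{\arg z=\pm\theta}\big|\Phi^f(z)e^{\alpha z^r}\big|^2|dz|\le2\pi L ,$$
which is the definition of $\A$ when $\theta=0$. By the Paley--Wiener theorem, each $G\in H^2$ is the Laplace transform of some $g\in\Lt(0,\infty)$, and $\|G\|^2=2\pi\|g\|_2^2$. We shall use the classical bounds
\begin{equation}\label{hardy}
|G(w)|^2\le\frac{\|G\|^2}{4\pi\re w},\qquad\int_0^\infty|G(t)|^2dt\le\frac12\|G\|^2,
\end{equation}
the second being the Fej\'er--Riesz inequality (see Duren (1970)). It shows that $\Al\subset\A$.

If $\Phi^f$ is analytic in the sector and $|\Phi^f(z)e^{\alpha z^r}|\le C/(1+|z|)$ there, then $f\in\Al$ for some $L$. Indeed, $|G(w)|^2$ is then bounded by a nonincreasing integrable function of $|w|$. With $r=1$ this covers the following examples.
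\begin{itemize}
\item The standard Cauchy, Student $t_\nu$ and logistic laws, for every $\lambda>1$ and for $\alpha<1$, $\alpha<\sqrt\nu$, $\alpha<\pi$ respectively. Here $\Phi^f(z)$ is $e^{-z}$, a multiple of $z^{\nu/2}K_{\nu/2}(\sqrt\nu z)$, and $\pi z/\sinh\pi z$.
\item The normal laws, for every $\lambda>2$ and every $\alpha$.
\item Any finite mixture or convolution of shifted and rescaled copies of these laws, for small $\alpha$ and large $\lambda$. These operations preserve the existence of a bound $Ce^{-c\re z}$ in some sector.
\end{itemize}

We determine the minimax risks on $\Al$ up to a factor $1+o(1)$, in $\Lt$ and at the point $x=0$, which turns out to be asymptotically least favorable. Their logarithms are of order
\begin{equation}\label{kappa}
-(\log n)^\kappa,\qquad\kappa=\frac rs\cdot\frac{s+\lambda}{r+\lambda}\in\Big(\frac rs,1\Big).
\end{equation}
However narrow the sector, the risk is smaller than every power of $\varphi_n$. For normal noise and $r=1$, the exponent $1/2$ of BT becomes $2/3$ at $\lambda=2$ and $3/4$ at $\lambda=1$. The gain can be had without losing sharp optimality on $\A$. The exponent (\ref{kappa}) with $\lambda=2$ is also the exact one for a subclass defined with no reference to analyticity, the centered normal scale mixtures in $\A$. The parameters $\alpha$ and $r$ are treated as known.

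For densities of finite smoothness, noise of type (\ref{N}) allows only logarithmic rates (Carroll and Hall (1988), Fan (1991)). Faster rates for classes like $\A$ go back to Pensky and Vidakovic (1999). Work after BT includes Lacour (2006) on explicit rates, Comte, Rozenholc and Taupin (2006) and Butucea and Comte (2009) on adaptation, and Lounici and Nickl (2011) on the uniform norm. These methods discard the high frequencies, and for $r<s$ their bounds have the exponent $r/s$. Kim and Sen (2026) obtain polynomial rates for normal location mixtures under normal noise, which corresponds to $r=s=2$. Extrapolation of the characteristic function was used by Meister (2007) for compactly supported densities. No density in $\A$ with $r\ge1$ is compactly supported, and our classes allow heavy tails.

The closest results we know concern deterministic analytic continuation. Demanet and Townsend (2019) study polynomial extrapolation. Batenkov, Demanet and Mhaskar (2019) use weighted approximation to extrapolate entire functions seen through a rapidly decaying window, and interpret this as super-resolution. Brown and Grabovsky (2024) show that a completely monotone or $H^2$ function, known on $[0,1]$ with accuracy $\delta$, is determined at a fixed $t>1$ with accuracy about $\delta^{(2/\pi)\arcsin(1/t)}$. Our potential (\ref{P}) is a superposition of these exponents. The principle of superposition is that of Buyarov and Rakhmanov (1999); for equilibrium problems with an external field and their discretization see Saff and Totik (1997). Interpolation at the zeros of a Blaschke product is a standard device of optimal recovery (Osipenko (2000)). From BT we take the two-point scheme around a heavy-tailed density and the use of a margin $(\log\log n)^2$. To our knowledge, the exponent (\ref{kappa}), the exact constants and the simultaneous optimality are new.

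\section{The extrapolation estimator: bias and variance}

Below, $c$ and $C$ are positive constants that may change from line to line and do not depend on $n$, $u$, $t$, $x$ or $f$. Inequalities are meant for $n$ large enough. Set
$$\sigma=s/\lambda,\qquad\rho=r/\lambda,\qquad m_p=\frac2\pi\int_0^{\pi/2}\sin^p\phi\,d\phi,\qquad
N(a)=\frac{\beta a^\sigma}{m_\sigma}+\frac{\alpha a^\rho}{m_\rho}.$$
Note that $m_\sigma<1$. For a level $\ell>0$, define $b$ by $N(b)=\ell$, and put
\begin{equation}\label{P}
P(t)=\frac2\pi\int_0^b\arcsin\min\Big(\frac at,1\Big)dN(a),\qquad\Psi(t)=\alpha t^\rho+P(t),\qquad M=\frac2\pi\int_0^ba\,dN(a).
\end{equation}
Define nodes $b>t_1>t_2>\dots$ by $\nu(t_j)=j$, where
$$\nu(t)=\frac2{\pi^2}\int_t^b\arccosh(a/t)\,dN(a),\qquad0<t\le b .$$
This function decreases continuously from $\infty$ to $0$. Let $K$ be the number of nodes with $t_j\ge1/\ell$, and
$$B_K(w)=\prod_{j=1}^K\frac{w-t_j}{w+t_j},\qquad B(w)=\prod_{j=1}^\infty\frac{w-t_j}{w+t_j}.$$
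The properties of these objects are collected in Lemmas \ref{pot}--\ref{bla} of the Appendix. In particular $K=O(\ell\log\ell)$, and both products are close to $e^{-P(t)}$ when $t/b$ is large. We use the levels
$$\ell_\pm=\tfrac12\log n\pm(\log\log n)^2,$$
taking $\ell=\ell_-$ for estimators and $\ell=\ell_+$ for lower bounds.

Let $\ell=\ell_-$, $U=b^{1/\lambda}$ and $u_j=t_j^{1/\lambda}$. We always write $t=u^\lambda$. Define
\begin{equation}\label{est}
\hat\Phi(u)=\begin{cases}\bar\Phi(u),&0\le u\le U,\\[1mm]
\displaystyle\sum_{j=1}^Kc_j(u)\bar\Phi(u_j),&u>U,\end{cases}
\qquad c_j(u)=\frac{k(u)}{k(u_j)}\,\frac{B_K(t)}{B_K'(t_j)(t-t_j)},
\end{equation}
and
\begin{equation}\label{inv}
\hat f_n(x)=\frac1\pi\re\int_0^\infty e^{-iux}\hat\Phi(u)\,du .
\end{equation}
This linear estimator does not depend on $L$. It is the usual kernel estimator with bandwidth $1/U$, plus a term built from $O(\log n\log\log n)$ values of the empirical characteristic function. Its bias at frequencies $u\le U$ is zero. At higher frequencies it is controlled by
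$$\En(u)=\Big(\frac{\lambda}{2u}\Big)^{1/2}e^{-\alpha u^r}B_K(t)\,I(u>U).$$

\begin{proposition}\label{p1}
Suppose that $\Phi^\e$ has no zeros, and let $u>U$. If $f\in\Al$, then
\begin{equation}\label{bias}
|E_f\hat\Phi(u)-\Phi^f(u)|\le\sqrt L\,\En(u).
\end{equation}
If $f\in\mathcal A^{\lambda'}_{\alpha,r}(L)$ with $r\le\lambda'<\lambda$, then
\begin{equation}\label{bias2}
|E_f\hat\Phi(u)-\Phi^f(u)|\le Cd(u),\qquad d(u)=\big(\sqrt{b/t}+\sqrt{t/M}\big)\En(u).
\end{equation}
\end{proposition}

\begin{proof}
Write $\Phi^f(u)=k(u)G(t)$. Then $E_f\hat\Phi(u)=k(u)\,\Pi G(t)$, where
$$\Pi G(w)=\sum_{j=1}^KG(t_j)\frac{B_K(w)}{B_K'(t_j)(w-t_j)} .$$
This function agrees with $G$ at $t_1,\dots,t_K$. By partial fractions it is a linear combination of the functions $1/(2\pi(w+t_j))$, which are the reproducing kernels of $H^2$ at these points. So for $G\in H^2$ it is the orthogonal projection of $G$ on their span. Hence $G-\Pi G=B_KG_1$ with $G_1\in H^2$ and $\|G_1\|=\|G-\Pi G\|\le\|G\|$. By (\ref{hardy}),
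\begin{equation}\label{interp}
|G(t)-\Pi G(t)|\le B_K(t)\|G\|/\sqrt{4\pi t}.
\end{equation}
Since $k(u)B_K(t)=\sqrt{2t}\,\En(u)$, this gives (\ref{bias}).

For (\ref{bias2}), let $a=\lambda'/\lambda<1$ and let $G_2\in H^2$ represent $f$ in $\mathcal A^{\lambda'}_{\alpha,r}(L)$. Then $G(w)=\sqrt a\,w^{(a-1)/2}G_2(w^a)$. Fix $\omega$ with $\pi/2<\omega<\min(\pi,\pi/(2a))$. By (\ref{hardy}), $G$ is analytic and $|G(w)|\le C|w|^{-1/2}$ in $S=\{w\ne0:|\arg w|\le\omega\}$. The residue theorem gives
$$G(t)-\Pi G(t)=\frac{B_K(t)}{2\pi i}\int_{\partial S}\frac{G(\zeta)\,d\zeta}{B_K(\zeta)(\zeta-t)} .$$
On $\partial S$ we have $|\zeta-t|\ge\max(|\zeta|,t)$ and $|B_K(\zeta)|\ge1$. If also $|\zeta|\ge b$, then
$$\Big|\frac{\zeta+t_j}{\zeta-t_j}\Big|^2=1-\frac{4t_j|\re\zeta|}{|\zeta-t_j|^2}\le1-\frac{t_j|\cos\omega|}{|\zeta|}.$$
As $\sum_{j\le K}t_j\ge M/4$ by Lemma \ref{bla}(ii), it follows that $1/|B_K(\zeta)|\le e^{-cM/|\zeta|}$ for these $\zeta$. The integral is therefore at most
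$$\frac Ct\int_0^by^{-1/2}dy+C\int_0^\infty y^{-3/2}e^{-cM/y}dy\le\frac C{\sqrt t}\big(\sqrt{b/t}+\sqrt{t/M}\big)$$
in modulus, and (\ref{bias2}) follows.
\end{proof}

To describe the stochastic error, put
$$\tau(u)=\frac1{\sqrt n\,|\Phi^\e(u)|}\quad(u\le U),\qquad\tau(u)=\frac1{\sqrt n}\sum_{j=1}^K\frac{|c_j(u)|}{|\Phi^\e(u_j)|}\quad(u>U).$$
Then $\hat\Phi(u)$ is the mean of $n$ i.i.d.\ variables bounded in modulus by $\sqrt n\,\tau(u)$, and its variance is at most $\tau^2(u)$.

\begin{proposition}\label{p2}
Suppose that $\Phi^\e$ has no zeros and the left inequality in (\ref{N}) holds. Then $\tau(u)\le n^{-c}$ for $0\le u\le U$, and
$$\tau(u)\le\ell^Ce^{-(\log\log n)^2}\En(u),\qquad u>U.$$
\end{proposition}

\begin{proof}
For all $u\ge0$ we have $1/|\Phi^\e(u)|\le C(1+u)^{|\gamma|}e^{\beta u^s}$. The first bound follows because $\beta U^s\le m_\sigma\ell\le\frac12m_\sigma\log n$.

The nodes with $j\le K$ lie in $[1/\ell,b]$, and $b\le\ell^C$. By Lemma \ref{pot}(i),
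$$\frac1{k(u_j)|\Phi^\e(u_j)|}\le\ell^C\exp(\alpha t_j^\rho+\beta t_j^\sigma)=\ell^Ce^{\ell-P(t_j)} .$$
Lemma \ref{bla}(i) and (iii) give $t-t_j\ge ct/\ell$ for $t>b$, and $1/|B_K'(t_j)|\le\ell^Ce^{P(t_j)}$. Summing over $j$, we get
\begin{equation}\label{tau}
\tau(u)\le\ell^Cn^{-1/2}e^{\ell}\,k(u)B_K(t)/t .
\end{equation}
It remains to note that $n^{-1/2}e^\ell=e^{-(\log\log n)^2}$ and $t>1$.
\end{proof}

\section{Rates and upper bounds on the risks}

Let $J_n$ be the minimum of the function $\Psi$ in (\ref{P}) at the level $\ell=\frac12\log n$, and let $v_n$ be the unique point where it is attained. Our rates are
\begin{equation}\label{psi}
\psi_n^2=\frac{Lv_n^{1/\lambda}}{\pi rJ_n}\,e^{-2J_n},\qquad\psi_n^2(\Lt)=\frac{L}{2\sqrt{\pi\rho J_n}}\,e^{-2J_n}.
\end{equation}
By Lemma \ref{pot}, $J_n\sim\alpha(1+\rho)v_n^\rho$ and
\begin{equation}\label{J}
J_n\sim c_\lambda\Big(\frac{\log n}2\Big)^\kappa,\qquad
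c_\lambda=\alpha(1+\rho)\Big[\frac{2\sigma}{\pi\alpha\rho(1+\sigma)}\Big(\frac{m_\sigma}\beta\Big)^{1/\sigma}\Big]^{\rho/(1+\rho)} .
\end{equation}
For example, for standard normal noise and $r=\lambda=1$,
$$-\log\psi_n^2\sim8\sqrt{\frac\alpha{3\pi}}\Big(\frac{\log n}2\Big)^{3/4},\qquad\text{whereas}\qquad-\log\varphi_n^2\sim2\alpha\sqrt{\log n}.$$
Since $\kappa<1$, terms of order $n^{-c}$ are negligible compared with (\ref{psi}).

\begin{theorem}\label{t1}
Let $0<r<s\le2$ and $\lambda\ge r$. Suppose that $\Phi^\e$ has no zeros and the left inequality in (\ref{N}) holds. Then the estimator (\ref{inv}) satisfies
\begin{align}
\limsup_{n\to\infty}\ \sup_{x\in\R}R_n(x,\hat f_n,\Al)\,\psi_n^{-2}&\le1,\label{up1}\\
\limsup_{n\to\infty}\ R_n(\Lt,\hat f_n,\Al)\,\psi_n^{-2}(\Lt)&\le1.\label{up2}
\end{align}
\end{theorem}

\begin{proof}
For a function $g$ on $(0,\infty)$ write
$$|g|_1=\frac1\pi\int_0^\infty|g|,\qquad|g|_2=\Big(\frac1\pi\int_0^\infty|g|^2\Big)^{1/2}.$$
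Suppose that an estimator is of the form (\ref{inv}) and $E_f|\hat\Phi(u)-\Phi^f(u)|^2\le g^2(u)$ for all $u>0$. Minkowski's inequality and Plancherel's formula give
\begin{equation}\label{risk}
\sup_xE_f|\hat f_n(x)-f(x)|^2\le|g|_1^2,\qquad E_f\|\hat f_n-f\|_2^2\le|g|_2^2 .
\end{equation}
By Propositions \ref{p1} and \ref{p2} we may take $g=(1+o(1))\sqrt L\,\En+n^{-c}I(u\le U)$. By Lemma \ref{bla}(ii) and (iv), Lemma \ref{lap} applies with $\chi_n=B_Ke^P$. For every real $p$ it gives
\begin{equation}\label{norms}
\sqrt L\,|t^p\En|_1\sim v_n^p\psi_n,\qquad\sqrt L\,|t^p\En|_2\sim v_n^p\psi_n(\Lt).
\end{equation}
The case $p=0$ proves the theorem.
\end{proof}

Theorem \ref{t1} gives no guarantee if the sector has been chosen too wide, or if $\Phi^f$ is not analytic at all. The next result removes this danger with no loss in the constants.

\begin{theorem}\label{t2}
Let $0<r<s\le2$, let the noise be as in Theorem \ref{t1}, and let $\Lambda\subset[r,\infty)$ be countable. There is an estimator $\tilde f_n$, depending only on $\alpha$, $r$, $\Lambda$ and the noise, with the following properties. It satisfies (\ref{up1}) and (\ref{up2}) for every $\lambda\in\Lambda$ and $L>0$. Also, for every $L>0$,
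\begin{align*}
\limsup_{n\to\infty}\ \sup_{x\in\R}R_n(x,\tilde f_n,\A)\,\varphi_n^{-2}&\le1,\\
\limsup_{n\to\infty}\ R_n(\Lt,\tilde f_n,\A)\,\varphi_n^{-2}(\Lt)&\le1 .
\end{align*}
\end{theorem}

\begin{proof}
First let $\Lambda=\{\lambda_1>\dots>\lambda_Q\}$ be finite. For $q\ge1$ let $\hat\Phi_q,\tau_q,d_q$ be the functions $\hat\Phi,\tau,d$ of Section 2 with $\lambda=\lambda_q$. The index $q=0$ stands for the estimator of BT:
$$\hat\Phi_0=\bar\Phi\,I(u\le1/h_*),\qquad\tau_0=\frac{I(u\le1/h_*)}{\sqrt n\,|\Phi^\e(u)|},\qquad d_0=u^{-1/2}e^{-\alpha u^r}I(u>1/h_*).$$
Let $D_q(u)\subset\mathbb C$ be the closed disc with center $\hat\Phi_q(u)$ and radius
$$\xi_q(u)=\tau_q(u)\log n+d_q(u)\log\log n .$$
Put $\tilde\Phi_Q=\hat\Phi_Q$. For $q=Q-1,\dots,0$, let $\tilde\Phi_q(u)$ be the point of $D_q(u)$ nearest to $\tilde\Phi_{q+1}(u)$. Define $\tilde f_n$ from $\tilde\Phi_0$ as in (\ref{inv}).

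We check that each radius is negligible on its own class. For $q\ge1$, Proposition \ref{p2}, formula (\ref{norms}) with $p=0,\pm1/2$, and the bound $b/v_n+v_n/M\le\ell^{-c}$ from Lemma \ref{pot} give
\begin{equation}\label{rad}
|\xi_q|_1=o(\psi_n),\qquad|\xi_q|_2=o(\psi_n(\Lt)),
\end{equation}
with the rates computed for $\lambda_q$. For $q=0$, equation (\ref{hstar}) gives
$$\tau_0\le(\log n)^C\exp\big(-\alpha h_*^{-r}-\tfrac12(\log\log n)^2\big),$$
and integration gives $|d_0|_1^2\le Ch_*^r\varphi_n^2$ and $|d_0|_2^2\le Ch_*^r\varphi_n^2(\Lt)$. Thus (\ref{rad}) holds for $q=0$ with $\varphi$ in place of $\psi$. Since $|\tilde\Phi_0-\hat\Phi_0|\le\xi_0$, the assertion on $\A$ follows from Theorem 1 of BT.

Now let $f\in\mathcal A^{\lambda_p}_{\alpha,r}(L)$ and $q<p$. The bias of $\hat\Phi_q(u)$ is at most $Cd_q(u)$, by (\ref{bias2}) if $q\ge1$ and by (\ref{hardy}) if $q=0$. Hence
$$Z_q(u):=\operatorname{dist}\big(\Phi^f(u),D_q(u)\big)\le\big(|\hat\Phi_q(u)-E_f\hat\Phi_q(u)|-\tau_q(u)\log n\big)_+ .$$
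The right side never exceeds $2\sqrt n\,\tau_q(u)$. By Hoeffding's inequality for the real and imaginary parts, it is nonzero with probability at most $4\exp(-(\log n)^2/4)$. So $E_fZ_q^2(u)\le\tau_q^2(u)/n$. Projection on a disc does not increase distances, and $\tilde\Phi_p(u)\in D_p(u)$. Therefore
$$|\tilde\Phi_0-\Phi^f|\le|\tilde\Phi_p-\Phi^f|+\sum_{q<p}Z_q\le|\hat\Phi_p-\Phi^f|+\xi_p+\sum_{q<p}Z_q .$$
Both norms of $\tau_q/\sqrt n$ are $o(n^{-1/2})$. Now (\ref{risk}), (\ref{rad}) and the proof of Theorem \ref{t1} give (\ref{up1}) and (\ref{up2}) for $\lambda_p$.

For infinite $\Lambda$, enumerate $\Lambda$ and the positive rationals. Let $\tilde f_n^{(Q)}$ be the estimator built from the first $Q$ elements of $\Lambda$. Choose $n_1<n_2<\dots$ so that, for $n\ge n_Q$, its normalized risks are at most $1+1/Q$ on $\A$ and on these $Q$ subclasses, for the first $Q$ rational values of $L$. Use $\tilde f_n^{(Q)}$ for $n_Q\le n<n_{Q+1}$. This proves the theorem for rational $L$. The classes increase with $L$ and the squared rates are proportional to $L$, so it holds for all $L$.
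\end{proof}

\section{Lower bounds, sharp optimality and the extent of superefficiency}

The following theorem shows that no further improvement is possible on $\Al$.

\begin{theorem}\label{t3}
Let $0<r<s\le2$ and $\lambda\ge r$. Suppose that Assumption (ND) and the right inequality in (\ref{N}) hold. Then, with infima over all estimators,
\begin{align*}
\liminf_{n\to\infty}\ \inf_{T_n}R_n(0,T_n,\Al)\,\psi_n^{-2}&\ge1,\\
\liminf_{n\to\infty}\ \inf_{T_n}R_n(\Lt,T_n,\Al)\,\psi_n^{-2}(\Lt)&\ge1 .
\end{align*}
\end{theorem}

The proof is in Section 5. The class $\Al$ is not invariant under shifts, and we claim no lower bound at points $x\ne0$. Combining Theorems \ref{t1}--\ref{t3} with the lower bound of BT gives our main result.

\begin{theorem}\label{t4}
Let $0<r<s\le2$ and $\lambda\ge r$. Suppose that Assumptions (N) and (ND) hold and that $\Phi^\e$ has no zeros. Then, as $n\to\infty$,
$$\inf_{T_n}R_n(0,T_n,\Al)\sim\inf_{T_n}\sup_xR_n(x,T_n,\Al)\sim\psi_n^2,$$
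$$\inf_{T_n}R_n(\Lt,T_n,\Al)\sim\psi_n^2(\Lt).$$
These values are attained asymptotically by $\hat f_n$. If $\lambda\in\Lambda$ they are also attained by $\tilde f_n$, which is at the same time sharp asymptotically minimax on $\A$ for both risks.
\end{theorem}

Proposition 3 of BT shows that $f_n^*$ is superefficient: at each fixed $f\in\A$ its risk is of smaller order than the minimax risk. Theorem \ref{t4} says exactly how superefficient a sharp minimax estimator can be, uniformly over $\Al$. Kernel estimators stay far from this limit, even if the kernel is chosen with knowledge of $f$. The argument is that of Watson and Leadbetter (1963).

\begin{proposition}\label{p3}
Let the right inequality in (\ref{N}) hold. Let $f\in\Lt$ be a density such that $|\Phi^f(u)|\ge e^{-a|u|^r}$ for some $a>0$ and all large $|u|$. Then
$$\inf_{W\in\Lt}E_f\Big\|\frac1n\sum_{j=1}^nW(\cdot-Y_j)-f\Big\|_2^2\ge\exp\Big(-(2a+o(1))\Big(\frac{\log n}{2\beta}\Big)^{r/s}\Big).$$
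\end{proposition}

\begin{proof}
The risk equals
$$\frac1{2\pi}\int\Big(|\Phi^W\Phi^Y-\Phi^f|^2+\frac1n|\Phi^W|^2\big(1-|\Phi^Y|^2\big)\Big)du .$$
Where $|\Phi^Y|^2\le1/(n+1)$, the second term is at least $|\Phi^W\Phi^Y|^2$, so the integrand is at least $|\Phi^f|^2/2$. For any fixed $\delta>0$ this happens for all $u\ge(1+\delta)(\log n/(2\beta))^{1/s}$. Integrate over the unit interval starting at this point and let $\delta\to0$.
\end{proof}

For instance, take normal noise, $r=1$, and let $\Lambda$ be the set of rationals greater than 1. Let $f$ be the Cauchy, Student or logistic density, with $\alpha$ as in the Introduction. Then every estimator in Proposition \ref{p3} has $\Lt$-risk at least $\exp(-C\sqrt{\log n})$. The risk of $\tilde f_n$ is eventually below $\exp(-(\log n)^{3/4-\delta})$ for every $\delta>0$.

These three laws, like the symmetric stable ones, are scale mixtures of normal laws (see Andrews and Mallows (1974)). This suggests the class
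$$\Mx=\Big\{f\in\A:\ \Phi^f(u)=\int_0^\infty e^{-yu^2}F(dy)\text{ for a probability law }F\Big\}.$$

\begin{theorem}\label{t5}
Let $0<r<s\le2$ and let the noise be as in Theorem \ref{t4}. Compute $J_n$ with $\lambda=2$. Let $\mathcal R_n$ be either $\inf_{T_n}\sup_xR_n(x,T_n,\Mx)$ or $\inf_{T_n}R_n(\Lt,T_n,\Mx)$. Then
$$(1+o(1))J_n\le-\log\mathcal R_n\le(2+o(1))J_n .$$
In particular, $-\log\mathcal R_n$ is of exact order $(\log n)^{r(s+2)/(s(r+2))}$.
\end{theorem}

We do not determine the constant between 1 and 2.

\begin{proof}
The lower bound on $\mathcal R_n$ is proved in Section 5.3. For the upper bound take $\lambda=2$, $\ell=\ell_-$, and define $t_*$ by $\alpha t_*^\rho=M/t_*$. By Lemma \ref{pot}, $t_*$ is of the order of $v_n$. Use (\ref{est}) with $k(u)$ replaced by $1+u^2$ for $u^2\le t_*$, and put $\hat\Phi(u)=0$ for $u^2>t_*$.

For $f\in\Mx$ the function $G(w)=(1+w)^{-1}\int e^{-yw}F(dy)$ lies in $H^2$, and $\|G\|^2\le\pi$. So (\ref{interp}) applies. Inequality (\ref{tau}) also holds for the new $k$, since now $1/k(u_j)\le1$. By Lemmas \ref{pot}(ii) and \ref{bla}(iv), for $b<t\le t_*$ the root mean squared error of $\hat\Phi(u)$ is at most
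$$\ell^CB_K(t)\le\ell^Ce^{-M/t_*}=\ell^Ce^{-\alpha t_*^\rho}.$$
For $t\le b$ it is at most $n^{-c}$. As $f\in\A$, both norms of $\Phi^f(u)I(u^2>t_*)$ are at most $\ell^Ce^{-\alpha t_*^\rho}$; for $|\cdot|_1$ use the Cauchy--Schwarz inequality. By (\ref{risk}), $\mathcal R_n\le\ell^Ce^{-2\alpha t_*^\rho}+n^{-c}$. Finally, by Lemma \ref{pot}(iii) and (iv),
$$2\alpha t_*^\rho=\alpha t_*^\rho+M/t_*\ge\min_{t>0}(\alpha t^\rho+M/t)\sim J_n.\qedhere$$
\end{proof}

\section{Proofs of the lower bounds}

\subsection{Reduction to two hypotheses}

In this section $\ell=\ell_+$, and the noise is as in Theorem \ref{t3}. Fix $0<\delta<1$, and let $f_0$ have the Fourier transform
$$\Phi_0(u)=e^{-\alpha|u|^r}\big(1+|c_0u|^r\big)^{-1/r}.$$
The second factor is a gamma mixture of the functions $e^{-y|u|^r}$. So $f_0$ is a density, and it is a scale mixture of normal laws. Since $\lambda\ge r$, we have $\re z^r\ge0$ in the sector, and there $|\Phi_0(z)e^{\alpha z^r}|\le\min(1,1/|c_0z|)$. Thus $f_0$ is represented by a function in $H^2$ with squared norm at most $4/c_0$. We take $c_0$ so large that $f_0\in\mathcal A^\lambda_{\alpha,r}(\delta^2L)$.

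A symmetric stable density of index $r<2$ is bounded below by $c(1+|x|)^{-1-r}$ (Zolotarev (1986)). A bound of this form survives convolution with a probability law. Hence
\begin{equation}\label{tail}
f_0(x)\ge c(1+|x|)^{-3},\qquad(f_0*f^\e)(x)\ge c(1+|x|)^{-3}.
\end{equation}

An analytic perturbation cannot vanish on the observable frequencies. The next lemma says how small it should be.

\begin{lemma}\label{two}
Let $\Phi^H$, depending on $n$, be real, even and three times continuously differentiable, with $\Phi^H(0)=0$ and
\begin{equation}\label{der}
|(\Phi^H)^{(j)}(u)|\le\ell^C(1+u)^Ce^{-\Psi(u^\lambda)},\qquad u>0,\quad j=0,1,2,3 .
\end{equation}
Let $H$ be its inverse Fourier transform. Then the following hold.
\begin{enumerate}
\item $|H|\le f_0/2$, $\int H=0$ and $\int_0^{b^{1/\lambda}}|\Phi^H|\le n^{-c}$.
\item If a class $\mathcal F$ contains densities $f_\pm\ge f_0/2$ with $f_+-f_-=2H$, then
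$$\inf_{T_n}R_n(0,T_n,\mathcal F)\ge(1-o(1))H^2(0),\qquad\inf_{T_n}R_n(\Lt,T_n,\mathcal F)\ge(1-o(1))\|H\|_2^2 .$$
\end{enumerate}
\end{lemma}

\begin{proof}
1. We have $\Psi(u^\lambda)\ge\max(J_n,\alpha u^r)\ge(J_n+\alpha u^r)/2$. Three integrations by parts give
\begin{equation}\label{parts}
(1+|x|)^3|H(x)|\le C\int\big(|\Phi^H|+|(\Phi^H)'''|\big)\le\ell^Ce^{-J_n/2}\to0 .
\end{equation}
With (\ref{tail}) this yields $|H|\le f_0/2$, and then $\int H=\Phi^H(0)=0$. The last claim follows from (\ref{der}) and Lemma \ref{pot}(ii).

2. Fix a smooth, even, compactly supported function $\eta$ equal to 1 on $|u|\le u_0+u_1$. Write $H=H_0+H_1$, where $\Phi^{H_0}=\eta\Phi^H$. By Lemma \ref{pot}(i),
\begin{equation}\label{key}
\Psi(u^\lambda)+\beta u^s\ge\max(\ell,\beta u^s),\qquad u>0.
\end{equation}
So $\Psi(|u|^\lambda)\ge\ell-C$ on the support of $\eta$. Arguing as in (\ref{parts}), we get $|H_0|\le\ell^Ce^{-\ell}f_0$, whence
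$$\int\frac{(H_0*f^\e)^2}{f_0*f^\e}\le\ell^Ce^{-2\ell}.$$
The function $\Phi^{H_1}\Phi^\e$ is twice continuously differentiable on $\R$. By (\ref{tail}) and Plancherel's formula, and then by (\ref{N}), (ND), (\ref{der}) and (\ref{key}),
\begin{align*}
\int\frac{(H_1*f^\e)^2}{f_0*f^\e}&\le C\int(1+x^4)(H_1*f^\e)^2dx\le C\int\Big(|\Phi^{H_1}\Phi^\e|^2+|(\Phi^{H_1}\Phi^\e)''|^2\Big)du\\
&\le\ell^C\int_0^\infty(1+u)^Ce^{-2\max(\ell,\beta u^s)}du\le\ell^Ce^{-2\ell}.
\end{align*}
Since $ne^{-2\ell}=e^{-2(\log\log n)^2}$, we obtain
$$\chi^2:=\int\frac{(f_+*f^\e-f_-*f^\e)^2}{f_+*f^\e}\le8\int\frac{(H*f^\e)^2}{f_0*f^\e}=o(1/n).$$
The laws $\mathbf P_\pm$ of the whole sample have $\chi^2$-divergence $(1+\chi^2)^n-1\to0$. Thus $\int\min(d\mathbf P_+,d\mathbf P_-)\to1$. For any estimator, $\|T_n-f_+\|_2^2+\|T_n-f_-\|_2^2\ge2\|H\|_2^2$. So the mean of the two risks is at least $\|H\|_2^2\int\min(d\mathbf P_+,d\mathbf P_-)$. The same argument applies at the point $0$.
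\end{proof}

\subsection{Proof of Theorem \ref{t3}}

One perturbation serves for both risks. Fix an integer $q\ge5/\lambda$, and put
$$G_n(w)=(1-\delta)\frac{\sqrt{2Lv_n}}{w+v_n}\Big(\frac w{1+w}\Big)^qB(w),\qquad\Phi^H(u)=k(|u|)G_n(|u|^\lambda),\quad\Phi^H(0)=0 .$$
The last two factors of $G_n$ are bounded by 1 in the half-plane. Hence $G_n\in H^2$ and $\|G_n\|\le(1-\delta)\sqrt{2\pi L}$.

We verify (\ref{der}). Apply the operator $u\,d/du=\lambda t\,d/dt$ at most three times. This multiplies $k(u)$ by at most $C(1+u)^{3r}$, and each of the two rational factors by at most $C$. Its action on $B$ is bounded in Lemma \ref{bla}(iv). Therefore, for $j\le3$,
$$|(\Phi^H)^{(j)}(u)|\le\ell^Cu^{(\lambda-1)/2-j}\min(1,u^{\lambda q})(1+u)^{3r}e^{-\Psi(u^\lambda)}.$$
As $\lambda q\ge5$, these derivatives tend to $0$ at the origin, and Lemma \ref{two} applies.

By part 1 of that lemma, $f_\pm=f_0\pm H$ are densities and $f_\pm\ge f_0/2$. They belong to $\Al$ by the triangle inequality in $H^2$. For $t=u^\lambda>b$ we have
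$$\Phi^H(u)=(1-\delta)\chi_n(t)\Big(\frac{L\lambda}{2u}\Big)^{1/2}e^{-\Psi(t)},\qquad
\chi_n(t)=\frac{2\sqrt{tv_n}}{t+v_n}\Big(\frac t{1+t}\Big)^qB(t)e^{P(t)}>0 .$$
By Lemma \ref{bla}, $\chi_n$ meets the conditions of Lemma \ref{lap}. The frequencies with $t\le b$ contribute $O(n^{-c})$ to $H(0)=\pi^{-1}\int_0^\infty\Phi^H$. Consequently
$$H(0)\ge(1-\delta-o(1))\psi_n,\qquad\|H\|_2=|\Phi^H|_2\ge(1-\delta-o(1))\psi_n(\Lt).$$
Apply part 2 of Lemma \ref{two} and let $\delta\to0$.\hfill$\Box$

\subsection{Lower bound for normal scale mixtures}

Take $\lambda=2$, $\delta=1/2$ and
$$G_n(w)=\ell^{-2}\frac{w^3}{(1+w)^4}B(w),\qquad\Phi^H(u)=e^{-\alpha|u|^r}G_n(u^2).$$
The conditions of Lemma \ref{two} are checked as in Section 5.2. By Lemma \ref{bla}(v), $|G_n(w)|+|G_n'(w)|\le C\ell^{-1}|1+w|^{-1}$ in the half-plane. Apply the Paley--Wiener theorem to $G_n$ and $G_n'$. We find that $G_n$ is the Laplace transform of a real function $g$ with $\int_0^\infty(1+y^2)g^2(y)dy\le C\ell^{-2}$. Hence $\|g\|_1\le C/\ell$ and $\int g=G_n(0+)=0$. Define $f_\pm$ by
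$$\Phi^{f_\pm}(u)=(1-\|g\|_1)\Phi_0(u)+e^{-\alpha|u|^r}\int_0^\infty e^{-yu^2}\big(|g(y)|\pm g(y)\big)dy .$$
Normal scale mixtures are closed under mixing and convolution, so $f_\pm$ are densities of this type. Also $f_\pm\ge f_0/2$ and $f_+-f_-=2H$. The last integral is at most $C\ell^{-1}\min(1,1/|u|)$, so its $\Lt$-norm tends to $0$. Since $f_0\in\mathcal A_{\alpha,r}(L/4)$, it follows that $f_\pm\in\Mx$.

Lemma \ref{lap}, with $p=-3/4$ and $\chi_n=(t/(1+t))^4Be^P$, shows as before that $H(0)$ and $\|H\|_2$ are at least $\ell^{-C}e^{-J_n}$. Lemma \ref{two} gives $\mathcal R_n\ge\ell^{-C}e^{-2J_n}$, which completes the proof of Theorem \ref{t5}.\hfill$\Box$

\section{Appendix}

\begin{lemma}\label{pot}
The following hold, with asymptotics taken as $\ell\to\infty$.
\begin{enumerate}
\item[(i)] $\Psi(t)\ge\ell-\beta t^\sigma$ for all $t>0$, with equality for $t\le b$.
\item[(ii)] $b\sim(m_\sigma\ell/\beta)^{1/\sigma}$ and $M\sim2\sigma\ell b/(\pi(1+\sigma))$. Also $P(t)\ge M/t$ for $t\ge b$, and $P(t)\ge c\ell$ for $t\le2b$.
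\item[(iii)] $\Psi$ attains its minimum $J(\ell)$ at a unique point $v=v(\ell)$, and
$$v\sim\Big(\frac M{\alpha\rho}\Big)^{1/(1+\rho)},\qquad J(\ell)\sim\min_{t>0}\Big(\alpha t^\rho+\frac Mt\Big)\sim\alpha(1+\rho)v^\rho\sim c_\lambda\ell^\kappa .$$
The ratios $M/v$ and $b/v$ are of exact orders $\ell^\kappa$ and $\ell^{\kappa-1}$.
\item[(iv)] $J(\ell_\pm)=J_n+o(1)$ and $v(\ell_\pm)\sim v_n$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $P(t)=\ell-\frac2\pi\int_0^{\min(t,b)}\arccos(a/t)\,dN(a)$. For $p>0$, integration by parts gives
$$\frac2\pi\int_0^t\arccos(a/t)\,d(a^p)=\frac2\pi\int_0^t\frac{a^p\,da}{\sqrt{t^2-a^2}}=m_pt^p .$$
So the subtracted term equals $\beta t^\sigma+\alpha t^\rho$ for $t\le b$, and is smaller than this for $t>b$.

(ii) The equivalences follow from the definitions, as $\rho<\sigma$. The bound for $t\ge b$ follows from $\arcsin x\ge x$. Since $P$ decreases, $P(t)\ge M/(2b)\ge c\ell$ for $t\le2b$.

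(iii) By (i), $\Psi$ decreases strictly on $(0,b]$. For $t>b$ the series for $\arcsin$ gives
$$P(t)=\sum_{j\ge0}M_jt^{-2j-1},\qquad M_0=M,\quad0<M_j\le Mb^{2j}.$$
So $\Psi$ is a strictly convex function of $\log t$ on $t\ge b$, tending to $\infty$, and the minimizer is unique. Put $v_0=(M/(\alpha\rho))^{1/(1+\rho)}$ and $J_0=\alpha(1+\rho)v_0^\rho=\min_t(\alpha t^\rho+M/t)$. By (ii), $J_0\sim c_\lambda\ell^\kappa$. Then $M/v_0=\alpha\rho v_0^\rho$ is of order $\ell^\kappa$, and $b/v_0$ is of order $\ell^{\kappa-1}\to0$. The series now shows that
\begin{equation}\label{lim}
\frac{\Psi(v_0e^y)}{J_0}\to\frac{e^{\rho y}+\rho e^{-y}}{1+\rho}
\end{equation}
locally uniformly in $y$, together with two derivatives. The limit has its only minimum, equal to 1, at $y=0$. By convexity, $v\sim v_0$ and $J(\ell)\sim J_0$.

(iv) Let $\ell<\ell'$, and indicate the level by a subscript. From (\ref{P}) and $\frac2\pi\arcsin x\le x$ we get $0\le P_{\ell'}(t)-P_\ell(t)\le(\ell'-\ell)b_{\ell'}/t$. Hence
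$$0\le J(\ell')-J(\ell)\le(\ell'-\ell)\,b_{\ell'}/v(\ell).$$
For levels in $[\ell_-,\ell_+]$ the right side is $O((\log\log n)^2(\log n)^{\kappa-1})=o(1)$. The claim on $v$ follows from (ii) and (iii).
\end{proof}

\begin{lemma}\label{lap}
Let $\ell=\ell_+$ or $\ell=\ell_-$, and let $p\in\R$. Let the measurable functions $\chi_n$ satisfy $|\chi_n|\le\ell^C$ on $(b,2b)$, $|\chi_n|\le C$ on $[2b,\infty)$, and $\chi_n(t)\to1$ whenever $t/v_n\to1$. Put
$$g(u)=\chi_n(t)\,t^p\Big(\frac{L\lambda}{2u}\Big)^{1/2}e^{-\Psi(t)}I(t>b),\qquad t=u^\lambda .$$
Then $|g|_1\sim v_n^p\psi_n$ and $|g|_2\sim v_n^p\psi_n(\Lt)$.
\end{lemma}

\begin{proof}
By Lemma \ref{pot}(ii), the range $t<2b$ contributes $O(n^{-c})$ and may be dropped. Write $J=J(\ell)$, and substitute $t=v\exp(z/\sqrt J)$. The function $h(z)=\Psi(t)-J$ is convex, with $h(0)=h'(0)=0$. The limit in (\ref{lim}) has second derivative $\rho$ at $0$, so $h(z)\to\rho z^2/2$ for each $z$. By convexity, $h(z)\ge\rho|z|/4$ for $|z|\ge1$. Dominated convergence gives, for $j=1,2$ and real $a$,
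$$\int_{2b}^\infty|\chi_n(t)|^jt^{a}e^{-j\Psi(t)}\frac{dt}t\sim v^a\Big(\frac{2\pi}{j\rho J}\Big)^{1/2}e^{-jJ}.$$
Since $du/u=dt/(\lambda t)$, we obtain
$$|g|_1\sim\frac1\pi\Big(\frac L{2\lambda}\Big)^{1/2}v^{p+1/(2\lambda)}\Big(\frac{2\pi}{\rho J}\Big)^{1/2}e^{-J},\qquad
|g|_2^2\sim\frac L{2\pi}v^{2p}\Big(\frac\pi{\rho J}\Big)^{1/2}e^{-2J}.$$
Now use $\lambda\rho=r$, Lemma \ref{pot}(iv) and (\ref{psi}).
\end{proof}

\begin{lemma}\label{bla}
Put $t_0=b$ and $\Delta=(1+\sigma)\ell$. For $\ell$ large enough the following hold.
\begin{enumerate}
\item[(i)] $\log(t_j/t_{j+1})\ge1/\Delta$ for $j\ge0$. Consequently $K=O(\ell\log\ell)$, and the product $B$ converges in $\re w>0$.
\item[(ii)] $|\log B(t)+P(t)|+|\log B_K(t)+P(t)|\le Cb/t$ for $t\ge2b$, and $\sum_{j=1}^Kt_j\ge M/4$.
\item[(iii)] $|B_K'(t_j)|\ge\ell^{-C}e^{-P(t_j)}$ for $1\le j\le K$.
\item[(iv)] $|(t\,d/dt)^jB(t)|\le\ell^Ce^{-P(t)}$ for $t>0$ and $0\le j\le3$. Also $B_K(t)\le\ell^Ce^{-P(t)}$ for $t\ge b$.
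\item[(v)] $|B'(w)|\le C\ell/|w|$ for $\re w>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mu=-d\nu$, a measure on $(0,b)$. Its density with respect to $dt/t$ is
\begin{equation}\label{dens}
\frac2{\pi^2}\int_t^b\frac{aN'(a)\,da}{\sqrt{a^2-t^2}}\le\frac2{\pi^2}\Big(\sigma\ell\arccosh2+\frac{2\ell}{\sqrt3}\Big)\le\Delta .
\end{equation}
Here we used $aN'(a)\le\sigma\ell$ for $a\le2t$, and $a/\sqrt{a^2-t^2}\le2/\sqrt3$ for $a>2t$. Each interval $(t_{j+1},t_j)$ has $\mu$-measure 1, so (i) follows.

Let $\Gamma(y)=\log\coth(|y|/2)$, so that $\Gamma(\log(t/x))=\log|(t+x)/(t-x)|$. We claim that
\begin{equation}\label{green}
P(t)=\int\Gamma(\log(t/x))\,\mu(dx),\qquad t>0 .
\end{equation}
Indeed, termwise integration shows that for $|z|<1$
$$\int_0^{\pi/2}\log\frac{1+z\sin\phi}{1-z\sin\phi}\,\frac{d\phi}{\sin\phi}=\pi\arcsin z .$$
Both sides continue analytically to the upper half-plane. Take real parts and let $z$ descend vertically to $a/t>0$. Dominated convergence applies, since $|1-z\sin\phi|\ge|1-(a/t)\sin\phi|$. With $x=a\sin\phi$ we obtain
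$$\int_0^a\log\Big|\frac{t+x}{t-x}\Big|\frac{a\,dx}{x\sqrt{a^2-x^2}}=\pi\arcsin\min\Big(\frac at,1\Big).$$
Integration with respect to $2\pi^{-2}dN(a)$ gives (\ref{green}).

The number of nodes $t_j$, $j\ge1$, in an interval bounded away from $0$ differs from its $\mu$-measure by at most 1. Let $h\ge0$ be a bounded $\mu$-integrable function on $(0,b)$ whose sets $\{h>y\}$, $y>0$, are such intervals. Integrating over $y$, we get
\begin{equation}\label{quad}
\Big|\sum_{j\ge1}h(t_j)-\int h\,d\mu\Big|\le\sup h .
\end{equation}

(ii) For $t\ge2b$, apply (\ref{quad}) to $h(x)=\Gamma(\log(t/x))$, whose supremum is at most $3b/t$. This gives the bound for $B$. For $t\ge b$, part (i) and $t_{K+1}<1/\ell$ give
\begin{equation}\label{trunc}
0\le\log\frac{B_K(t)}{B(t)}\le\frac3t\sum_{j>K}t_j\le\frac{3(1+\Delta)}{\ell t}\le\frac Ct ,
\end{equation}
and the bound for $B_K$ follows. Multiplying it by $t$ and letting $t\to\infty$, we find $|M-2\sum_{j=1}^Kt_j|\le Cb=o(M)$.

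For (iii) and (iv), put $\Gamma_*=\min(\Gamma,\Gamma(1/\Delta))$ and $\Sigma(t)=\sum_{j\ge1}\Gamma_*(\log(t/t_j))$. We have $\Gamma(1/\Delta)\le\log(1+2\Delta)$. Since $|\Gamma'(y)|\le1/|y|$, we also have $\int(\Gamma-\Gamma_*)dy\le2/\Delta$. So (\ref{dens}), (\ref{green}) and (\ref{quad}) give
\begin{equation}\label{Sig}
|\Sigma(t)-P(t)|\le2+\log(1+2\Delta),\qquad t>0 .
\end{equation}

(iii) By (i), $\Gamma$ and $\Gamma_*$ agree at $\log(t_j/t_{j'})$ for $j'\ne j$. Hence
$$2t_j|B_K'(t_j)|=\prod_{j'\le K,\ j'\ne j}\Big|\frac{t_j-t_{j'}}{t_j+t_{j'}}\Big|\ge e^{-\Sigma(t_j)}.$$
Use (\ref{Sig}) and $t_j\le b\le\ell^C$.

(iv) With $y=\log t$ and $y_j=\log t_j$, we have $B(t)=\prod_j\tanh((y-y_j)/2)$. The first three derivatives in $y$ of the $j$th factor are bounded by $Ce^{-|y-y_j|}$, and by (i)
\begin{equation}\label{sum}
\sup_y\sum_{j\ge1}e^{-|y-y_j|}\le C\ell .
\end{equation}
In each term of Leibniz's formula at most three factors are differentiated. The product of the others is at most $\exp(-\Sigma(t)+3\Gamma(1/\Delta))$ in modulus. Now (\ref{Sig}) and (\ref{sum}) give the bound for $B$, and (\ref{trunc}) gives the one for $B_K$.

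(v) All factors are bounded by 1 in the half-plane. Therefore, by (\ref{sum}),
$$|B'(w)|\le\sum_j\frac{2t_j}{|w+t_j|^2}\le\sum_j\frac{2t_j}{|w|^2+t_j^2}\le\frac2{|w|}\sum_je^{-|\log|w|-y_j|}\le\frac{C\ell}{|w|}.\qedhere$$
\end{proof}

\end{document}
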